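\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\law}{\xrightarrow[n\to+\infty]{\mathcal L}}

\begin{document}

\title{A short proof of the asymptotic efficiency\\ of the masked stochastic Newton algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The masked stochastic Newton algorithm minimizes a convex function from noisy gradients, while learning the inverse Hessian from a few random rows of noisy Hessians. Godichon-Baggioni, Portier and Sall\'e proved that it is strongly consistent and asymptotically normal, and hence efficient without averaging. This paper gives a short proof of their theorem, using only the Robbins--Siegmund theorem and the martingale central limit theorem. The growth, positivity and convergence of the conditioning matrix all follow from a single one-step inequality, with no need for a convergence rate. The proof covers every initial matrix. It also shows that second moments of the Hessian estimates suffice, and that the regularization term of the algorithm can be set to zero.
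\end{abstract}

\section{Introduction}

Consider the problem of locating the minimizer $\theta^*$ of a smooth convex function $F:\R^d\to\R$ whose gradient and Hessian can only be observed with noise. A stochastic Newton method multiplies each noisy gradient $g_n$ by a matrix learned from the past:
\[
\theta_n=\theta_{n-1}-\alpha_nC_{n-1}g_n(\theta_{n-1}).
\]
The aim is to make $C_n$ converge to the inverse of $H:=\nabla^2F(\theta^*)$, because steps $\alpha_n\sim1/n$ then give the optimal asymptotic covariance.

The \emph{masked Stochastic Newton Algorithm} (mSNA) of \citet{GPS} does this without inverting any matrix. With suitable mini-batches, it processes $N$ observations in $\mathcal O(Nd)$ operations. The main theorem of that paper (Theorem 4.1) states that $\theta_n\to\theta^*$ and $C_n\to H^{-1}$ almost surely, and that $\theta_n$ is asymptotically normal. The convergence of the matrix is the delicate part. Its noise is proportional to its size, which is not known to be bounded, and its bias vanishes at an unknown speed.

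\paragraph{Related works.}
For Hessian estimates of rank one, the inverse can be updated exactly by the Sherman--Morrison formula \citep{BGP,BG}. For general Hessians, \citet{GLP} estimate it by a Robbins--Monro recursion, of which mSNA is a refinement.

The only earlier proof of the mSNA theorem that we know is the original one. It starts from a polynomial bound on the matrix and obtains the consistency of $\theta_n$ from Theorem 1 of \citet{GW}. The convergence of the matrix is then deduced from a rate theorem for linear Robbins--Monro recursions. That theorem rests on an extension of an almost sure martingale bound of \citet[Theorem 6.1]{CGP}, two results on deterministic recursions, and a bootstrap on the growth exponent. Finally, asymptotic normality comes from Theorem 2 of \citet{LP}.

Our argument uses two classical ideas. The first is to follow the squared distance to a convex set, as in the approachability theorem of \citet{Bla}; \citet{LXZ} recently used this device to extend the Robbins--Siegmund theorem. The second is to compare a recursion with converging random coefficients to a linear one, as in \citet{Fab} and \citet{LP}.

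\paragraph{Contributions.}
We prove the whole theorem without any of the intermediate results quoted above. For the matrix, the only estimate is the expansion of a square around a free center $B$ (Lemma~\ref{lem:step}). Taking $B=0$ bounds the growth. Taking a small multiple of the identity gives positivity. Taking the nearest point of a small ball around $H^{-1}$ gives convergence. Asymptotic normality is then proved directly, with scalar weights, for all the step sizes at once.

The proof also extends the theorem in three ways.
\begin{enumerate}[label=(\alph*)]
\item The Hessian estimates need only a second moment. \citet{GPS} require a moment of order $q'>2/\gamma$, where $\gamma<1$ is the exponent of the matrix step size.
\item The regularization $\nu_nI_d$ added to the matrix may be zero. This is the value used in their experiments, whereas their theorem requires $\sum_n\alpha_n\nu_n=+\infty$.
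\item The initial matrix need not be symmetric or positive. Their statement allows this, but their proof uses positive definiteness.
\end{enumerate}

\paragraph{Paper Organization.}
The assumptions are listed in Section~\ref{sec:framework}. Section~\ref{sec:inverse} treats the matrix recursion, and Section~\ref{sec:algo} states the main theorem. Appendix~\ref{sec:proofs} contains the proofs. Appendix~\ref{sec:aux} states the two classical theorems we use and proves the normality lemma.

\section{Framework}\label{sec:framework}

\paragraph{Notations.}
We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product. On the space $\mathcal M_d(\R)$ of $d\times d$ matrices these are the Frobenius ones, and $\norm{\cdot}_{op}$ is the operator norm. Symmetric matrices are ordered by $\preceq$. Given a filtration $(\F_n)_{n\ge0}$, we set $\E_n:=\E[\,\cdot\mid\F_n]$. A property holds \emph{eventually} if, almost surely, it fails for only finitely many $n$. The step sizes are
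\[
\alpha_n=\frac{c_\alpha}{n^\alpha+c'_\alpha},\qquad
\gamma_n=\frac{c_\gamma}{n^\gamma+c'_\gamma},\qquad
\tfrac12<\alpha\le1,\quad \tfrac12<\gamma<1,
\]
with $c_\alpha,c_\gamma>0$ and $c'_\alpha,c'_\gamma\ge0$.

\paragraph{Problem setting.}
The function $F$ is convex and twice differentiable on $\R^d$, with a unique minimizer $\theta^*$. At step $n$, two $\F_n$-measurable oracles return a vector $g_n(\theta)$ and a matrix $h_n(\theta)$. The following assumptions and their labels are taken from \citet{GPS}. Relations between random variables hold almost surely and, as in that paper, the query point $\theta$ may be $\F_{n-1}$-measurable.

\begin{itemize}[leftmargin=3.8em]
\item[\textbf{(A1)}] \emph{(Unbiased Estimates).} $\E_{n-1}g_n(\theta)=\nabla F(\theta)$ and $\E_{n-1}h_n(\theta)=\nabla^2F(\theta)$ for all $n$ and $\theta$.
\item[\textbf{(A2)}] \emph{(Growth Condition).} For some constants $\mathcal L_g,\mathcal L_h,\sigma^2\ge0$ and all $n$ and $\theta$,
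\[
\E_{n-1}\norm{g_n(\theta)}^2\le\mathcal L_g\big(F(\theta)-F(\theta^*)\big)+\sigma^2,
\qquad
\E_{n-1}\norm{h_n(\theta)}_{op}^2\le\mathcal L_h.
\]
\item[\textbf{(A3)}] \emph{(Hessian at Minimizer).} $H$ is positive definite and $\nabla^2F$ is continuous at $\theta^*$.
\item[\textbf{(A4a)}] \emph{(Lyapunov Condition).} For some $q>2$ and $r>0$,
\[
\sup_{n\ge1,\ \norm{\theta-\theta^*}<r}\E_{n-1}\norm{g_n(\theta)-\nabla F(\theta)}^q<+\infty.
\]
\item[\textbf{(A5)}] \emph{(Covariance Limit).} If the iterates $\theta_n$ tend to $\theta^*$ almost surely, then $\operatorname{Cov}(g_n(\theta_{n-1})\mid\F_{n-1})$ tends almost surely to a fixed positive definite matrix $\Gamma$.
\end{itemize}

The supremum in (A4a) may be random. The original list also contains (A4b), the analogous condition of order $q'$ on $h_n$, which we do not use. Throughout, $L:=\max\{1,\sqrt{\mathcal L_h}\}$. By convexity and Jensen's inequality, (A1) and (A2) give
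\begin{equation}\label{eq:hess}
0\preceq\nabla^2F(\theta)\preceq LI_d\qquad\text{for all }\theta\in\R^d.
\end{equation}

\section{Online Estimation of the Inverse Hessian}\label{sec:inverse}

In this section, (A1) and (A2) hold and $(\theta_n)_{n\ge0}$ is any adapted sequence. We set
\[
H_n:=h_n(\theta_{n-1}),\qquad S_n:=\E_{n-1}H_n=\nabla^2F(\theta_{n-1}).
\]

\subsection{The Masked Estimator}

Fix $\ell\in\{1,\dots,d\}$ and put $p:=\ell/d$. The mask $M_n$ is the diagonal projection onto a uniformly chosen set of $\ell$ coordinates. It is $\F_n$-measurable and independent of $(\F_{n-1},H_n)$. With $\tilde H_n:=M_nH_n$, we thus have
\begin{equation}\label{eq:moments}
\E_{n-1}M_n=pI_d,\qquad \E_{n-1}\tilde H_n=pS_n,\qquad \E_{n-1}\norm{\tilde H_n}_{op}^2\le L^2.
\end{equation}
Let $\chi_n$ be the indicator of the event $\{\gamma_n\norm{\tilde H_n}_{op}\le1/2\}$. Starting from any $\F_0$-measurable matrix $A_0$, the estimator of \citet{GPS} is $A_n:=\Psi_n(A_{n-1})$, where
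\begin{equation}\label{eq:Psi}
\Psi_n(X):=X+\chi_n\Big(\gamma_n\big(2M_n-\tilde H_nX-X\tilde H_n^T\big)+\gamma_n^2\tilde H_nX\tilde H_n^T\Big).
\end{equation}
As they observe, this map factorizes:
\begin{equation}\label{eq:factor}
\Psi_n(X)=T_nXT_n^T+2\gamma_n\chi_nM_n,\qquad T_n:=I_d-\gamma_n\chi_n\tilde H_n.
\end{equation}

\subsection{Convergence Results}

The next lemma describes how one step changes the distance to a center $B$.

\begin{lemma}\label{lem:step}
Let $K:=76(d+2)L^2$. For all $n\ge1$ and all $\F_{n-1}$-measurable matrices $B$ and $D$,
\[
\E_{n-1}\norm{\Psi_n(B+D)-B}^2\le\norm D^2+2p\gamma_n\ip{D}{2I_d-S_nB-BS_n}+K\gamma_n^2\big(1+\norm B^2+\norm D^2\big).
\]
\end{lemma}

Each part of the following proposition comes from one choice of $B$.

\begin{proposition}\label{prop:A}
Under (A1) and (A2), for any $A_0$:
\begin{enumerate}[label=(\roman*)]
\item $\norm{A_n}=\mathcal O(n^\rho)$ almost surely, for every $\rho>1-\gamma$;
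\item eventually, $x^TA_nx\ge\norm x^2/(4L)$ for all $x\in\R^d$;
\item if moreover (A3) holds and $\theta_n\to\theta^*$ almost surely, then $A_n\to H^{-1}$ almost surely.
\end{enumerate}
\end{proposition}

For (iii), the obvious center is $B=H^{-1}$. It leaves a bias of order $\gamma_n\norm{S_n-H}\norm D$, which is not known to be summable. We therefore move the center a distance $\varepsilon$ from $H^{-1}$ toward $A_{n-1}$. This creates a negative term of order $\gamma_n\varepsilon\norm D$, which eventually dominates the bias, however slowly $S_n$ converges.

\subsection{Relation to Previous Works}

Part (i) is a slightly weaker form of Lemma A.1 of \citet{GPS}, which follows \citet{GLP}. The use of convexity to control $\norm{A_n}^2$ comes from these papers. Part (iii) is the consistency statement in Proposition 3.1 of \citet{GPS}, without (A4b). Part (ii) is needed only to allow an arbitrary $A_0$ and to dispense with the regularization. If $A_0$ is positive definite and $\sum_n\alpha_n\nu_n=+\infty$, it can be replaced by the bound $A_n\succeq0$, which is clear from \eqref{eq:factor}.

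The closest precedent for our proof of (iii) is in \citet{LXZ}. They apply the Robbins--Siegmund theorem to the squared distance from a scalar process to an interval, under a pathwise bound on the increments. Here the sets are a ball and a cone of matrices, and the increments are controlled in conditional mean square.

\section{The Masked Stochastic Newton Algorithm}\label{sec:algo}

Let $\theta_0\in\R^d$ and $A_0\in\mathcal M_d(\R)$ be arbitrary and $\F_0$-measurable. Let $(\nu_n)$ be any sequence of non-negative numbers tending to $0$. The algorithm is
\begin{equation}\label{eq:msna}
\theta_n:=\theta_{n-1}-\alpha_n(A_{n-1}+\nu_nI_d)\,g_n(\theta_{n-1}),\qquad A_n:=\Psi_n(A_{n-1}).
\end{equation}
The following statement contains Theorem 4.1 of \citet{GPS}.

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $\alpha+\gamma>3/2$. Let $\zeta:=\mathbf 1_{\alpha=1}/(2c_\alpha)$.
\begin{enumerate}[label=(\roman*)]
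\item The iterates \eqref{eq:msna} satisfy $\theta_n\to\theta^*$ almost surely.
\item If (A3) holds, then $A_n\to H^{-1}$ almost surely.
\item If (A3), (A4a) and (A5) hold and $\zeta<1$, then
\[
\frac{\theta_n-\theta^*}{\sqrt{\alpha_n}}\law\mathcal N\Big(0,\frac1{2(1-\zeta)}H^{-1}\Gamma H^{-1}\Big).
\]
\end{enumerate}
\end{theorem}

When $\alpha=c_\alpha=1$, we have $\zeta=1/2$ and the condition $\alpha+\gamma>3/2$ is automatic. This gives efficiency without averaging.

\begin{corollary}
Assume (A1)--(A3), (A4a) and (A5), and take $\alpha_n=1/(n+c'_\alpha)$. Then
\[
\sqrt n\,(\theta_n-\theta^*)\law\mathcal N\big(0,H^{-1}\Gamma H^{-1}\big).
\]
\end{corollary}

\section*{Conclusion}

The consistency and efficiency of mSNA require three qualitative facts about the conditioning matrix: it grows slowly, it becomes positive, and it converges. All three follow from one second-moment inequality.

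\paragraph{Limitations and Future Work.}
\citet{GPS} also give almost sure rates and study an averaged algorithm. Those are separate results, which we do not reprove. We keep their condition $\alpha+\gamma>3/2$. It serves only to make $\sum_n\alpha_n^2\norm{A_{n-1}}^2$ finite, and we do not know whether it can be removed.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:step}}

Put $X:=B+D$, $\Delta:=\Psi_n(X)-X$ and $W:=2M_n-\tilde H_nX-X\tilde H_n^T$. Let $s:=\sqrt d+\norm B+\norm D$ and $t:=1+\norm{\tilde H_n}_{op}$, so that $\norm W\le2ts$. By the definition of $\chi_n$,
\[
\chi_n\gamma_n\norm{\tilde H_n}_{op}\le\tfrac12
\qquad\text{and}\qquad
1-\chi_n\le2\gamma_nt.
\]
Since $\Delta=\chi_n(\gamma_nW+\gamma_n^2\tilde H_nX\tilde H_n^T)$, these two bounds give respectively $\norm\Delta\le3\gamma_nts$ and $\norm{\Delta-\gamma_nW}\le5\gamma_n^2t^2s$. Expanding the square,
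\[
\norm{\Psi_n(X)-B}^2=\norm{D+\Delta}^2\le\norm D^2+2\gamma_n\ip DW+19\gamma_n^2t^2s^2.
\]
We now take conditional expectations. We have $s^2\le(d+2)(1+\norm B^2+\norm D^2)$, and \eqref{eq:moments} gives $\E_{n-1}t^2\le4L^2$ and
\[
\E_{n-1}W=p(2I_d-S_nB-BS_n)-p(S_nD+DS_n).
\]
The contribution of the last term can be dropped, because
\begin{equation}\label{eq:coercive}
\ip{D}{S_nD+DS_n}=\Tr(D^TS_nD)+\Tr(DS_nD^T)\ge2\lambda_{\min}(S_n)\norm D^2\ge0.
\end{equation}
This proves the lemma. \qed

\subsection{Proof of Proposition \ref{prop:A}}

\paragraph{(i) Growth.}
Let $u_n:=(1+\norm{A_n}^2)^{1/2}$. Lemma~\ref{lem:step} with $B=0$ and $D=A_{n-1}$ gives
\[
\E_{n-1}u_n^2\le(1+K\gamma_n^2)u_{n-1}^2+4\sqrt d\,\gamma_nu_{n-1}\le\big((1+K\gamma_n^2)u_{n-1}+2\sqrt d\,\gamma_n\big)^2.
\]
By Jensen's inequality, $V_n:=u_n/(n+1)^\rho$ satisfies
\[
\E_{n-1}V_n\le(1+K\gamma_n^2)V_{n-1}+2\sqrt d\,\gamma_nn^{-\rho}.
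\]
As $2\gamma>1$ and $\gamma+\rho>1$, Theorem~\ref{thm:RS} shows that $(V_n)$ is almost surely bounded.

\paragraph{(ii) Positivity.}
Let $B:=I_d/(2L)$, and let $v_n$ be the distance from $A_n-B$ to the closed convex cone
\[
\mathcal P:=\{P\in\mathcal M_d(\R):x^TPx\ge0\text{ for all }x\in\R^d\}.
\]
Projecting a matrix onto $\mathcal P$ keeps its skew-symmetric part and sets the negative eigenvalues of its symmetric part to zero. Hence $A_{n-1}=B+D+P$, where $P\in\mathcal P$ and $D\preceq0$ is $\F_{n-1}$-measurable with $\norm D=v_{n-1}$. By \eqref{eq:factor},
\[
A_n=\Psi_n(B+D)+T_nPT_n^T,\qquad T_nPT_n^T\in\mathcal P,
\]
so $v_n\le\norm{\Psi_n(B+D)-B}$. Since $D\preceq0$ and $S_n\preceq LI_d$,
\[
\ip{D}{2I_d-S_nB-BS_n}=\ip{D}{2I_d-S_n/L}\le\Tr D\le-v_{n-1}.
\]
Lemma~\ref{lem:step} therefore gives, for some constants $c,K'>0$,
\begin{equation}\label{eq:drift}
\E_{n-1}v_n^2\le v_{n-1}^2-c\gamma_nv_{n-1}+K'\gamma_n^2(1+v_{n-1}^2).
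\end{equation}
By Theorem~\ref{thm:RS}, almost surely $v_n$ converges and $\sum_n\gamma_nv_{n-1}<+\infty$. Since $\sum_n\gamma_n=+\infty$, the limit is $0$. The claim follows from $x^TA_nx\ge(\frac1{2L}-v_n)\norm x^2$.

\paragraph{(iii) Convergence.}
Fix $\varepsilon>0$, and let $v_n$ now be the distance from $A_n$ to the closed ball with center $H^{-1}$ and radius $\varepsilon$. At step $n$, let $B$ be the point of this ball nearest to $A_{n-1}$, and let $D:=A_{n-1}-B$. Then
\[
\norm B\le\norm{H^{-1}}+\varepsilon,\qquad\norm D=v_{n-1},\qquad v_n\le\norm{\Psi_n(B+D)-B}.
\]
If $D\ne0$, then $B=H^{-1}+\varepsilon D/\norm D$, and \eqref{eq:coercive} gives
\[
\ip{D}{2I_d-S_nB-BS_n}\le2\Big(\norm{I_d-S_nH^{-1}}-\varepsilon\lambda_{\min}(S_n)\Big)v_{n-1}.
\]
This also holds if $D=0$. By (A3), $S_n\to H$ almost surely, so the right-hand side is eventually at most $-\varepsilon\lambda_{\min}(H)v_{n-1}$. By Lemma~\ref{lem:step}, $\E_{n-1}v_n^2$ is finite for every $n$, and \eqref{eq:drift} holds eventually, with new constants. As before, $v_n\to0$, that is, $\limsup_n\norm{A_n-H^{-1}}\le\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. \qed

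\subsection{Proof of Theorem \ref{thm:main}}

Write $C_{n-1}:=A_{n-1}+\nu_nI_d$ and $G_n:=\nabla F(\theta_n)$.

\paragraph{Consistency.}
This is the usual descent argument for conditioned gradient methods \citep[see][]{LP,GW}. Let $V_n:=F(\theta_n)-F(\theta^*)$. Taylor's formula, \eqref{eq:hess}, (A1) and (A2) give
\[
\E_{n-1}V_n\le V_{n-1}-\alpha_nG_{n-1}^TC_{n-1}G_{n-1}+\frac L2\alpha_n^2\norm{C_{n-1}}^2\big(\mathcal L_gV_{n-1}+\sigma^2\big).
\]
Since $\alpha+\gamma>3/2$, we can choose $\rho$ with $1-\gamma<\rho<\alpha-1/2$. Proposition~\ref{prop:A}(i) then gives $\sum_n\alpha_n^2\norm{C_{n-1}}^2<+\infty$ almost surely. By Proposition~\ref{prop:A}(ii), $G_n^TC_nG_n\ge\norm{G_n}^2/(4L)$ eventually. Theorem~\ref{thm:RS} shows that, almost surely, $V_n$ converges and $\sum_n\alpha_n\norm{G_{n-1}}^2<+\infty$. In particular, $\liminf_n\norm{G_n}=0$.

Let $m>0$ be the minimum of $F-F(\theta^*)$ on the unit sphere around $\theta^*$. By convexity,
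\[
\norm{\theta_n-\theta^*}\le\max\{1,V_n/m\}
\qquad\text{and}\qquad
V_n\le\norm{G_n}\,\norm{\theta_n-\theta^*}.
\]
The first inequality shows that $(\theta_n)$ is bounded, and the second then shows that the limit of $V_n$ is $0$. Every cluster point of $(\theta_n)$ thus minimizes $F$. This proves (i), and (ii) follows from Proposition~\ref{prop:A}(iii).

\paragraph{Asymptotic normality.}
Let $\eta_n:=C_{n-1}(G_{n-1}-g_n(\theta_{n-1}))$. We know that $\theta_n\to\theta^*$ and $C_n\to H^{-1}$ almost surely. By (A1), (A2), (A4a) and (A5), the sequence $(\eta_n)$ therefore satisfies the hypotheses of Lemma~\ref{lem:clt} with $\Sigma:=H^{-1}\Gamma H^{-1}$. Moreover, $G_n=H(\theta_n-\theta^*)+o(\norm{\theta_n-\theta^*})$, so that almost surely
\begin{equation}\label{eq:linear}
\theta_n-\theta^*=(1-\alpha_n)(\theta_{n-1}-\theta^*)+\alpha_n\eta_n+o\big(\alpha_n\norm{\theta_{n-1}-\theta^*}\big).
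\end{equation}
Set
\[
a_n:=2(1-\zeta)\alpha_n,\qquad X_n:=\sqrt{2(1-\zeta)/\alpha_n}\;(\theta_n-\theta^*),
\]
and discard the finitely many indices with $a_n\ge1$. We have
\[
\sqrt{\alpha_{n-1}/\alpha_n}=1+\frac{\alpha}{2n}+o\Big(\frac1n\Big)=1+\zeta\alpha_n+o(\alpha_n),
\]
whence $(1-\alpha_n)\sqrt{\alpha_{n-1}/\alpha_n}=\sqrt{1-a_n}+o(a_n)$. Multiplying \eqref{eq:linear} by $\sqrt{2(1-\zeta)/\alpha_n}$ gives
\[
X_n=\sqrt{1-a_n}\,X_{n-1}+\sqrt{a_n}\,\eta_n+o\big(a_n\norm{X_{n-1}}\big)\qquad\text{a.s.}
\]
By Lemma~\ref{lem:clt}, $X_n$ converges in distribution to $\mathcal N(0,\Sigma)$, which is (iii). \qed

\section{Auxiliary results}\label{sec:aux}

We use the following two classical theorems.

\begin{theorem}[{\citealp[Theorem 1]{RS}}]\label{thm:RS}
Let $(V_n)$ be a non-negative adapted sequence. Let $\beta_n,b_n,c_n$ be non-negative $\F_{n-1}$-measurable random variables with $\sum_n(\beta_n+b_n)<+\infty$ almost surely. Suppose that, for all $n\ge1$,
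\[
\E_{n-1}V_n\le(1+\beta_n)V_{n-1}+b_n-c_n.
\]
Then, almost surely, $V_n$ has a finite limit and $\sum_nc_n<+\infty$.
\end{theorem}

If every $\E_{n-1}V_n$ is finite, it is enough that the inequality holds eventually. Indeed, add to $b_n$ the amount by which the inequality fails. This amount is finite, $\F_{n-1}$-measurable and eventually zero. We use the theorem in this form.

\begin{theorem}[{\citealp[Corollary 3.1]{HH}}]\label{thm:MCLT}
For $1\le k\le n$, let $\xi_{n,k}$ be a square-integrable $\F_k$-measurable random vector with $\E_{k-1}\xi_{n,k}=0$. Suppose that, for a deterministic matrix $\Sigma$ and some $q>2$,
\[
\sum_{k=1}^n\E_{k-1}\big[\xi_{n,k}\xi_{n,k}^T\big]\to\Sigma
\qquad\text{and}\qquad
\sum_{k=1}^n\E_{k-1}\norm{\xi_{n,k}}^q\to0
\]
in probability. Then $\sum_{k=1}^n\xi_{n,k}$ converges in distribution to $\mathcal N(0,\Sigma)$.
\end{theorem}

This is the vector form given by the Cram\'er--Wold device, with the conditional Lindeberg condition replaced by the stronger Lyapunov condition.

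The last lemma is a variant of the theorem of \citet{Fab}, and we claim no novelty for its statement. Proofs of such results usually localize the random coefficients, for instance by Egorov's theorem \citep{Ren}. A pathwise comparison of two scalar recursions replaces that step here.

\begin{lemma}\label{lem:clt}
Let $a_n\in(0,1)$ be deterministic, with $a_n\to0$ and $\sum_na_n=+\infty$. Let $(\eta_n)$ be adapted random vectors with $\E_{n-1}\norm{\eta_n}^2<+\infty$ and $\E_{n-1}\eta_n=0$. Suppose that, for a deterministic matrix $\Sigma$ and some $q>2$,
\[
\E_{n-1}\big[\eta_n\eta_n^T\big]\to\Sigma
\qquad\text{and}\qquad
\limsup_n\E_{n-1}\norm{\eta_n}^q<+\infty\qquad\text{a.s.}
\]
Let $(X_n)$ be random vectors such that, for every $\varepsilon>0$, eventually
\[
\norm{X_n-\sqrt{1-a_n}\,X_{n-1}-\sqrt{a_n}\,\eta_n}\le\varepsilon a_n\norm{X_{n-1}}.
\]
Then $X_n$ converges in distribution to $\mathcal N(0,\Sigma)$.
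\end{lemma}

\begin{proof}
Let $R:=(1+\Tr\Sigma)^{1/2}$. Replace $\eta_n$ by $0$ on the $\F_{n-1}$-measurable event where $\E_{n-1}\norm{\eta_n}^2>R^2$ or $\E_{n-1}\norm{\eta_n}^q=+\infty$. Almost surely only finitely many terms change, so all the hypotheses still hold, with the same $(X_n)$. We may thus assume that $\E_{n-1}\norm{\eta_n}^2\le R^2$ for all $n$, and that $Q:=\sup_n\E_{n-1}\norm{\eta_n}^q$ is almost surely finite.

\medskip\noindent\textbf{The linear recursion.}
Define $Y_0:=0$ and $Y_n:=\sqrt{1-a_n}\,Y_{n-1}+\sqrt{a_n}\,\eta_n$. Then
\[
Y_n=\sum_{k=1}^n\sqrt{w_{n,k}}\,\eta_k,\qquad w_{n,k}:=a_k\prod_{j=k+1}^n(1-a_j).
\]
The sum $\sum_kw_{n,k}$ telescopes to $1-\prod_{j\le n}(1-a_j)$, which increases to $1$. In particular, $\E\norm{Y_n}^2\le R^2$. Also $\max_kw_{n,k}\to0$, because $w_{n,k}\le a_k$ and $w_{n,k}\to0$ for each fixed $k$. Hence, almost surely,
\[
\sum_{k=1}^nw_{n,k}\E_{k-1}\big[\eta_k\eta_k^T\big]\to\Sigma,
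\qquad
\sum_{k=1}^nw_{n,k}^{q/2}\,\E_{k-1}\norm{\eta_k}^q\le Q\max_kw_{n,k}^{q/2-1}\to0.
\]
By Theorem~\ref{thm:MCLT}, $Y_n$ converges in distribution to $\mathcal N(0,\Sigma)$.

\medskip\noindent\textbf{The remainder.}
Let $r_n:=\norm{X_n-Y_n}$ and fix $\varepsilon\in(0,1/4)$. Since $\sqrt{1-a_n}\le1-a_n/2$ and $\norm{X_{n-1}}\le r_{n-1}+\norm{Y_{n-1}}$, eventually
\[
r_n\le(1-a_n/4)\,r_{n-1}+\varepsilon a_n\norm{Y_{n-1}}.
\]
Define $Z_0:=0$ and $Z_n:=(1-a_n/4)Z_{n-1}+a_n\norm{Y_{n-1}}$. By induction, $\E Z_n\le4R$. Subtracting, we find that eventually
\[
r_n-\varepsilon Z_n\le(1-a_n/4)(r_{n-1}-\varepsilon Z_{n-1}).
\]
As $\sum_na_n=+\infty$, the positive part of $r_n-\varepsilon Z_n$ tends to $0$ almost surely. For any $\delta>0$, Markov's inequality then gives
\[
\limsup_n\mathbb P(r_n>2\delta)\le\limsup_n\mathbb P(\varepsilon Z_n>\delta)\le4R\varepsilon/\delta.
\]
Letting $\varepsilon\to0$ shows that $r_n\to0$ in probability, and Slutsky's lemma concludes the proof.
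\end{proof}

\end{document}
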